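# Scaling limit of eigenvalues and eigenfunctions for the Ruijsenaars–Schneider random matrix ensemble with coupling 0 < g < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix of the Ruijsenaars–Schneider ensemble is the product of independent uniform phases and a fixed unitary matrix whose elements decay as the inverse distance from the diagonal. For every fixed coupling $0<g<1$ we find the joint large-$N$ limit of its unfolded levels and of the macroscopic intensity profiles of its eigenfunctions. The levels become a renewal process with shifted exponential spacings, as Bogomolny, Giraud and Schmit predicted from a different ensemble. The profiles become the spectral measures of an explicit random unitary operator. It follows that, after smoothing with a Poisson kernel over any fixed fraction of the system, the eigenfunction moments of orders $q$ and $1-q$ have the same limit for all real $q$.

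## I. Introduction

Disordered quantum systems have two standard types of behavior. Localized eigenfunctions go with Poisson level statistics, and ergodic eigenfunctions go with Wigner–Dyson statistics. At the Anderson transition one observes instead intermediate statistics and multifractal eigenfunctions [1, 2]. The same features appear in random matrices whose elements decay as the inverse distance from the diagonal [3, 4]. Most analytical information on these critical ensembles comes from expansions around the two standard cases.

This paper concerns the Ruijsenaars–Schneider (RS) ensemble [5, 6] of $N\times N$ unitary matrices

$$
M_{mn}=\frac{e^{i\Phi_m}}{N}\,\frac{1-e^{2\pi i g}}{1-e^{2\pi i(m-n+g)/N}}, \tag{1}
$$

where the phases $\Phi_m$ are independent and uniform. It originates in the quantization of an interval-exchange map [7, 8]. Bogomolny and Giraud [9] computed the leading terms of its multifractal dimensions $D_q$ near integer values of $g$. To treat $q<1/2$ at small $g$, they assumed that $\Delta_q=(q-1)(D_q-1)$ obeys the symmetry $\Delta_q=\Delta_{1-q}$ of Ref. [10].

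The level statistics usually attributed to (1) were derived for another ensemble. The matrix (1) is the Lax matrix of an integrable system whose $N$ particles are equally spaced. Bogomolny, Giraud and Schmit [5, 6] found the eigenvalue distribution when the positions are also random, so that the action-angle map can be used as a change of variables. Fixed positions form a set of measure zero, where that argument gives nothing. They observed numerically that the formulas still apply, and noted that they had no proof [6].

We prove this for $0<g<1$, and we also determine the limit of the eigenfunctions. Let $e^{i\theta_\alpha}$, with $-\pi<\theta_\alpha\le\pi$, be the eigenvalues of (1), and let $\Psi(\alpha)$ be its normalized eigenfunctions. Define the unfolded levels and the intensity profiles by

$$
s_\alpha=\frac{N\theta_\alpha}{2\pi},\qquad \mu_\alpha=\sum_n|\Psi_n(\alpha)|^2\,\delta_{2\pi n/N}. \tag{2}
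$$

The profiles lie in the compact space $\mathcal P$ of probability measures on the circle, with the weak topology.

To describe the limit, let $(\sigma_\alpha)_{\alpha\in\mathbb Z}$ be the ordered points of the stationary renewal process with spacing density

$$
P(s)=\frac1{1-g}\,e^{-(s-g)/(1-g)},\qquad s>g. \tag{3}
$$

With further independent uniform phases $\phi_\alpha$, put

$$
\mathcal A_{\alpha\beta}=e^{i\phi_\alpha}\frac{g\sqrt{\mathcal V^+_\alpha\mathcal V^-_\beta}}{\sigma_\alpha-\sigma_\beta+g},\qquad
\mathcal V_\alpha^\pm=\prod_{j\ge1}\Big(1\pm\frac g{\sigma_\alpha-\sigma_{\alpha+j}}\Big)\Big(1\pm\frac g{\sigma_\alpha-\sigma_{\alpha-j}}\Big). \tag{4}
$$

**Theorem.** *Fix $0<g<1$. Almost surely the products in (4) converge and $\mathcal A$ is unitary on $\ell^2(\mathbb Z)$. Let $\nu_\alpha$ be its spectral measure at the basis vector $\alpha$. Then, as $N\to\infty$,*

$$
\{(s_\alpha,\mu_\alpha)\}\longrightarrow\{(\sigma_\alpha,\nu_\alpha)\}
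$$

*in distribution, as point processes on $\mathbb R\times\mathcal P$.*

The proof gives the same limit for all admissible, asymptotically equidistributed positions, in the sense of (9) below.

**Corollary 1.** *For $0<g<1$, the empirical distribution of the level spacings converges weakly in probability to (3). The variance $\Sigma_N^2(L)$ of the number of levels in $[0,L]$ satisfies $\lim_{L\to\infty}\lim_{N\to\infty}\Sigma^2_N(L)/L=(1-g)^2$.*

For the eigenfunctions, smooth the intensity over about $(1-r)N$ sites:

$$
\rho_\alpha(x)=\sum_n|\Psi_n(\alpha)|^2\frac{1-r^2}{|e^{ix}-re^{2\pi in/N}|^2}. \tag{5}
$$

**Corollary 2.** *For $0<g<1$, $0<r<1$ and every real $q$, the limit*

$$
\mathcal I_q(r)=\lim_{N\to\infty}\Big\langle\frac1N\sum_\alpha\int_0^{2\pi}\rho_\alpha(x)^q\frac{dx}{2\pi}\Big\rangle
$$

*exists, and $\mathcal I_q(r)=\mathcal I_{1-q}(r)$.*

Here $\langle\cdot\rangle$ is the ensemble average. The coarse-grained anomalous exponent $\Delta_q$ is the limit of $\ln\mathcal I_q(r)/\ln(1-r)$ as $r\to1$. Corollary 2 gives $\Delta_q=\Delta_{1-q}$ for both the upper and the lower limit. We do not prove that these two limits coincide, or that they agree with the exponents of the unsmoothed moments used in [9].

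Each Fourier coefficient of a limiting profile is a diagonal element of a power of $\mathcal A$. The first one is

$$
\int e^{ix}\,d\nu_\alpha(x)=e^{i\phi_\alpha}\prod_{\beta\ne\alpha}\Big(1-\frac{g^2}{(\sigma_\alpha-\sigma_\beta)^2}\Big)^{1/2}. \tag{6}
$$

Thus, in the limit, the centers of the eigenfunctions are independent of each other and of the spectrum, while their widths are determined by the spectrum. The modulus of (6) lies strictly between 0 and 1, so the profile is almost surely neither uniform nor a point mass.

Scaling limits of levels and eigenfunctions are known for one-dimensional Schrödinger operators with vanishing disorder [11], where transfer matrices are available. Here we use Lindeberg's replacement method [12] and change the positions in one block of relative size $\epsilon$ at a time. There are $O(1/\epsilon)$ blocks, so each change must cost $o(\epsilon)$. We obtain this bound from spectral averaging [13] and a positive commutator estimate in the spirit of Mourre [14]. The underlying rank-one identity is the one used in [5, 8] to constrain the eigenvalues.

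Section II treats random positions. Section III reduces the effect of one block to a single estimate, which is proved in Section IV. The Theorem is proved in Section V and the corollaries in Section VI. A bound on fluctuations of traces is given in the Appendix.

## II. The ensemble with random positions

Put $a=2\pi g/N$. A sequence of positions with $x_{n+N}=x_n+2\pi$ is *admissible* if $x_{n+1}-x_n>a$ for all $n$. Its Lax matrix is $M=e^{i\Phi}U(x)$, where $\Phi$ is the diagonal matrix of phases and

$$
U_{mn}(x)=\frac{\sin(a/2)\sqrt{V_m^+V_n^-}}{\sin[(x_m-x_n+a)/2]},\qquad
V_m^\pm=\prod_{j\ne m}\frac{\sin[(x_m-x_j\pm a)/2]}{\sin[(x_m-x_j)/2]}. \tag{7}
$$

A partial fraction expansion gives $\sum_mV_m^\pm=\sin(\pi g)/\sin(a/2)$. For $x_n=2\pi n/N$ the matrix $M$ differs from (1) only by a constant phase and a diagonal unitary conjugation.

We use two known facts, due to Ruijsenaars [15]. See also [16], and [5, 6] for the probabilistic formulation.

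**(A)** For admissible $x$ the matrix $U(x)$ is real orthogonal. For every $\Phi$, the eigenphases of $M$ are at least $a$ apart.

**(B)** Let $x$ be uniformly distributed over admissible configurations on the circle. Number the eigenphases in cyclic order, starting from a uniformly chosen one. Then, up to a diagonal unitary conjugation, the matrix

$$
Q_{\alpha\beta}=\sum_n\overline{\Psi_n(\alpha)}\,e^{ix_n}\Psi_n(\beta) \tag{8}
$$

is the transpose of $e^{i\phi}U(\theta)$, where $(\theta,\phi)$ has the same distribution as $(x,\Phi)$.

**Proposition 1.** *The operator $\mathcal A$ is almost surely well defined and unitary. For uniform positions, with profiles $\sum_n|\Psi_n(\alpha)|^2\delta_{x_n}$, the convergence in the Theorem holds.*

*Proof.* First view the spectrum from a uniformly chosen level, labeled 0. By (B) we may take

$$
s_{\alpha+1}-s_\alpha=g+(1-g)\frac{NE_\alpha}{\sum_\beta E_\beta},\qquad -N/2\le\alpha,\beta<N/2,
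$$

with one sequence of independent standard exponential variables $E_\alpha$ for all $N$. The spacings converge almost surely to independent variables with density (3). Moreover $s_\alpha-s_0=\alpha+O(|\alpha|^{2/3})$ almost surely, uniformly in $N$.

Fix $\alpha$. The factors of $V_\alpha^\pm(\theta)$ are $\cos(a/2)\pm\sin(a/2)\cot[\pi(s_\alpha-s_\beta)/N]$. The two factors with $\beta=\alpha\pm j$ have product $1+O(j^{-4/3})$, uniformly in $N$, and a possible unpaired factor tends to 1. Hence the products in (4) converge, and each element of $e^{i\phi}U(\theta)$ tends to the corresponding element of $\mathcal A$.

If $\alpha$ and $\beta$ are at cyclic distance $j\ge2$, then $U_{\alpha\beta}^2\le CV_\alpha^+V_\beta^-/j^2$. Cyclic symmetry and the sum rule after (7) give $\langle V_\beta^\pm\rangle\le1$. Therefore every fixed row and column converges in $\ell^2$, in probability. The rows and columns of $\mathcal A$ are thus orthonormal, and $(Q^k)_{\alpha\alpha}\to(\mathcal A^k)_{\alpha\alpha}$ in probability for all $k$. These numbers are the Fourier coefficients of the profiles.

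To view the spectrum from the point $s=0$, weight this distribution by $s_1-s_0$ and place the origin uniformly in that spacing. The weights converge in $L^1$, which completes the proof. ∎

## III. Averaging over the phase of one block

From now on the positions are deterministic and admissible, with

$$
\max_n|x_n-2\pi n/N|\le\delta_N,\qquad \delta_N\to0. \tag{9}
$$

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms.

### A. Counting functions

We will read off the profiles from the response of the levels to weak potentials. For a real function $u$ on the circle, let $Z_u$ be diagonal with elements $e^{-2\pi iu(2\pi n/N)/N}$, and put $M_u=MZ_u$. Fact (A) applies to $M_u$.

For a contraction $W$ without eigenvalue 1, put $H(W)=\operatorname{tr}\ln(1-W)$, using the principal branch. Define

$$
\mathcal N(u)=\frac1N\sum_nu(2\pi n/N)+\frac1\pi\operatorname{Im}H(M_u). \tag{10}
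$$

Since $\operatorname{Im}\ln(1-e^{i\theta})=(\theta-\pi)/2$ for $0<\theta<2\pi$, all differences $\mathcal N(u)-\mathcal N(u')$ are integers. For constants $t<t'$, the difference $\mathcal N(u+t')-\mathcal N(u+t)$ counts the unfolded levels of $M_u$ in $(t,t')$.

Fix Lipschitz functions $u_0,\dots,u_k$ and a number $L>0$. Let $t_0,\dots,t_k$ be independent and uniform on $[-L,L]$. The constants $c,C>0$ below depend only on these data and on $g$. We take $\epsilon$ small and then let $N\to\infty$ at fixed $\epsilon$. The symbol $o(1)$ refers to this limit.

### B. The block and its return matrix

Fix a point $\vartheta$ of the circle. Let $\Lambda$ be the set of sites $n$ for which $2\pi n/N$ is within $\epsilon$ of $\vartheta$, and let $P$ project on these sites. Put

$$
T=(1-P)M,\qquad M^\zeta=T+\zeta PM,
$$

where $\zeta$ is an independent uniform point of the unit circle. Then $M^\zeta$ has the distribution of $M$. Let $\mathcal N^\zeta$ and $\overline{\mathcal N}$ denote (10) with $M$ replaced by $M^\zeta$ and by $T$, respectively.

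Apart from a discrete set of constant shifts of $u$, the matrix $1-TZ_u$ is invertible. Define a map $\Gamma_u:\mathbb C^\Lambda\to\mathbb C^N$ and a matrix $w_u$ on $\mathbb C^\Lambda$ by

$$
\Gamma_u=(1-TZ_u)^{-1}P,\qquad w_u=PM_u\Gamma_u .
$$

With $\mathbb C^\Lambda$ viewed as a subspace of $\mathbb C^N$, they satisfy

$$
P\Gamma_u=1,\qquad M_u\Gamma_u=\Gamma_u+w_u-1. \tag{11}
$$

Let the subscripts 1 and 2 refer to two potentials. For every diagonal $S$, Eq. (11) gives

$$
w_1^*Sw_2-S=\Gamma_1^*(M_1^*SM_2-S)\Gamma_2, \tag{12}
$$

where $S$ on the left is restricted to $\Lambda$. In particular $w_u$ is unitary. Replacing $M$ by $M^\zeta$ leaves $\Gamma_u$ unchanged and multiplies $w_u$ by $\zeta$.

We have $\det(1-M^\zeta Z_u)=\det(1-TZ_u)\det(1-\zeta w_u)$. Continuing the logarithms from $\zeta=0$ gives

$$
\mathcal N^\zeta(u)=\overline{\mathcal N}(u)+\frac1\pi\operatorname{Im}H(\zeta w_u),\qquad
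\langle\mathcal N^\zeta(u)\rangle_\zeta=\overline{\mathcal N}(u). \tag{13}
$$

Put $\gamma_u^2=\|\Gamma_u\|_2^2/N$, and note that $\gamma_u^2\ge|\Lambda|/N\ge c\epsilon$. Equation (12) with $S=1$ gives $\partial_t\arg\det w_{u+t}=-2\pi\gamma^2_{u+t}$. Since $\mathcal N^\zeta(u+t)$ is piecewise constant, $\partial_t\overline{\mathcal N}(u+t)=\gamma_{u+t}^2$ almost everywhere.

By (13) and (A), $\overline{\mathcal N}(u+t)$ is nondecreasing and grows by at most $1+2L/g$ on $[-L,L]$. Using it as an integration variable, we obtain for every real $b$

$$
\int_{-L}^L\gamma_{u+t}^2\,dt\le C,\qquad
\int_{-L}^L\frac{\gamma^2_{u+t}\,dt}{\operatorname{dist}(\overline{\mathcal N}(u+t)-b,\mathbb Z)+\epsilon^2}\le C|\ln\epsilon|. \tag{14}
$$

### C. Counts that take only two values

For an integer-valued function $Y$ of $\zeta$, define its *defect* by

$$
\mathcal D(Y)=\max_{l\in\mathbb Z}\min\{\langle(Y-l)_+\rangle_\zeta,\ \langle(Y-l)_-\rangle_\zeta\}.
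$$

It vanishes when $Y$ takes at most two consecutive values. If all differences of several counts have small defect, then their means nearly determine their joint distribution.

**Lemma 2.** *Let $Y_0=0,Y_1,\dots,Y_k$ be integer valued with means $b_j$, and suppose that $\mathcal D(Y_j-Y_l)\le\delta$ for all $j,l$. Then the law of $(Y_j)$ is within $2(k+1)\delta$, in total variation, of the law of $(\lfloor b_j+\upsilon\rfloor)$, where $\upsilon$ is uniform on $[0,1)$.*

*Proof.* Subtract integers and reorder so that $0=b_0\le\dots\le b_k<1$. Put $Y_{k+1}=b_{k+1}=1$. The increments $Y_{j+1}-Y_j$ sum to 1 and have nonnegative means, so their negative parts have means at most $\delta$.

Outside an event of probability $(k+1)\delta$, exactly one increment is therefore 1 and the others are 0. The probability that this happens for the $j$th increment is at most $b_{j+1}-b_j+\delta$. For the comparison law it equals $b_{j+1}-b_j$. ∎

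The defect is small when $w_2$ is unitarily conjugate to an approximate rank-one perturbation of $w_1$.

**Lemma 3.** *For two potentials let $Y=\mathcal N_2^\zeta-\mathcal N_1^\zeta$ and $d=\operatorname{dist}(\overline{\mathcal N}_2-\overline{\mathcal N}_1,\mathbb Z)$. Suppose that $w_1^*\Xi w_2-\Xi=B+\mathcal E$ for a unitary $\Xi$. If $\Pi_1,\Pi_2$ are orthogonal projectors of corank one, then*

$$
\mathcal D(Y)\le2\|\mathcal E\|_1+2\|\Pi_1B\Pi_2\|_1+\epsilon^2+\frac{3\|\Pi_1B\|\,\|B\Pi_2\|}{d+\epsilon^2}. \tag{15}
$$

*Proof.* Write $\Xi w_2\Xi^*=w_1\prod_je^{i\kappa_jP_j}$, with mutually orthogonal rank-one projectors $P_j$ and $\pi\ge|\kappa_1|\ge|\kappa_2|\ge\cdots$. The singular values of $B+\mathcal E$ are $\tau_j=2|\sin(\kappa_j/2)|$.

Switch on the factors one at a time. By interlacing, the $j$th factor moves at most one eigenvalue through $\bar\zeta$, in the direction given by the sign of $\kappa_j$. It does so with probability $|\kappa_j|/2\pi\le\tau_j$. By (13), $Y$ is a constant integer minus the sum of these signed crossings. Hence

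$$
\mathcal D(Y)\le\sum_{j\ge2}\tau_j,\qquad d\le\sum_{j\ge1}\tau_j .
$$

The matrix $B-\Pi_1B\Pi_2$ has at most two nonzero singular values $\beta_1\ge\beta_2$. In suitable bases it reduces to a $2\times2$ matrix with one zero corner, so $\beta_1\beta_2\le\|\Pi_1B\|\|B\Pi_2\|$.

Put $E=\|\mathcal E\|_1+\|\Pi_1B\Pi_2\|_1$. The sum $\sum_{j\ge2}\tau_j$ is the trace-norm distance to the matrices of rank at most one. Thus $\mathcal D(Y)\le\beta_2+E$ and $d\le2\beta_1+E$. If $\beta_1\le E+\epsilon^2$, Eq. (15) follows. Otherwise $d+\epsilon^2\le3\beta_1$, and (15) follows from the bound on $\beta_1\beta_2$. ∎

The main estimate is the following.

**Proposition 4.** *Assume (9), and let $Y=\mathcal N^\zeta(u_j+t_j)-\mathcal N^\zeta(u_l+t_l)$ with $j\ne l$. With the average taken over the phases and over $t_j,t_l$,*

$$
\limsup_{N\to\infty}\big\langle\min\{\mathcal D(Y),1\}\big\rangle\le C\epsilon|\ln\epsilon|^{-1/3}. \tag{16}
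$$

## IV. Proof of the block estimate

In this section $u$ is one of the potentials $u_j+t_j$. We omit it from the notation when only one potential is involved.

### A. A positive commutator

The arcs $[x_n,x_n+a]$ are disjoint. Choose $\vartheta'=\vartheta+o(1)$ so that $\vartheta'+\pi$ lies in none of them. Define diagonal matrices $X,X'$ and intervals $I_n$ by

$$
X_n=\tan\frac{x_n-\vartheta'}2,\qquad X_n'=\tan\frac{x_n+a-\vartheta'}2,\qquad I_n=[X_n,X_n'].
$$

The intervals are disjoint, and $\int_{I_n}d\xi/(1+\xi^2)=a/2$. On $\Lambda$ we have $|X_n|,|X_n'|\le\epsilon$.

By (7) and the formula for a difference of tangents, $X'U-UX$ has rank one. Hence $U^TX'U-X$ is real symmetric, of rank one, and has positive trace. So there is a real deterministic vector $v$ with

$$
M^*X'M=X+vv^T. \tag{17}
$$

Equation (12) with $S=X'$ becomes

$$
w^*X'w-X'=\Gamma^*Z^*vv^TZ\Gamma-\Gamma^*(X'-X)\Gamma. \tag{18}
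$$

The left side has trace zero and norm at most $2\epsilon$. The right side has at most one positive eigenvalue. Their common trace norm is therefore at most $4\epsilon$.

Choose an orthogonal projector $\Pi$ of corank one with $v^TZ\Gamma\Pi=0$. Let $p(\xi)$ equal the squared norm of the $n$th row of $\Gamma\Pi$ on $I_n$, and let it vanish outside these intervals. Taking the trace of (18) against $\Pi$, we obtain altogether

$$
\|[X',w]\|_1\le4\epsilon,\qquad \int p(\xi)\,d\xi\le2\epsilon,\qquad \frac1N\|\Gamma\Pi\|_2^2\le C\epsilon. \tag{19}
$$

Apply Lemma 3 with $\Xi=1$, $\mathcal E=0$ and $B=\Gamma_1^*(Z_1^*Z_2-1)\Gamma_2$. It gives $\mathcal D(Y)\le C\epsilon+C\epsilon\gamma_1\gamma_2/(d+\epsilon^2)$. By (14) and $2\gamma_1\gamma_2\le\gamma_1^2+\gamma_2^2$, for every choice of phases,

$$
\iint\mathcal D(Y)\,dt_j\,dt_l\le C\epsilon|\ln\epsilon|. \tag{20}
$$

We will use (20) on a rare event. On its complement we show that most of the mass of $p$ lies near $\xi=0$.

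### B. Good scales

For nonreal $y$ put $\Omega_0(y)=1+v^T(X-y)^{-1}v$, and normalize by setting

$$
\Omega(y)=\frac{\Omega_0(y)}{|\Omega_0(i)|},\qquad v_y=\frac{(X-y)^{-1}v}{|\Omega_0(i)|^{1/2}} .
$$

Note that $v_y^*=v_{\bar y}^T$. From (17),

$$
M^*(X'-y)^{-1}M=(X-y)^{-1}-\frac{v_yv_y^T}{\Omega(y)}. \tag{21}
$$

Also $\Omega_0(y)=\prod_n(X_n'-y)/(X_n-y)$. Therefore (9) gives

$$
\Omega(y)=\exp\int_{\cup I_n}\frac{1+\xi y}{\xi-y}\,\frac{d\xi}{1+\xi^2}\longrightarrow e^{i\pi g\operatorname{sgn}\operatorname{Im}y}.
$$

Fix $0<R\le1$ and a sign, and put $y_j=\pm ijR$ for $j=1,2,3$. Then

$$
v_{y_l}^*v_{y_j}=\frac{\Omega(y_j)-\Omega(\bar y_l)}{y_j-\bar y_l}\longrightarrow\frac{2\sin\pi g}{(j+l)R}. \tag{22}
$$

The limiting $3\times3$ matrix is positive definite.

**Lemma 5.** *Fix $K\ge12\pi$. Put $\eta=K/(NR)$, $z=e^{-\eta}$ and $G=(1-zM)^{-1}$. For large $N$, with probability at least $1-CK^{-2}$, both choices of sign satisfy*

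$$
\eta\Big\|G\sum_{j=1}^3b_jv_{y_j}\Big\|^2\ge\frac cR\sum_{j=1}^3|b_j|^2\qquad\text{for all }b\in\mathbb C^3. \tag{23}
$$

*Proof.* We have $(1-z^2)G^*G=G+G^*-1$. By (22), it suffices to show that all the numbers $R|v_{y'}^T(G-1)v_y|$, with $y=y_j$ and $y'=\bar y_l$, are below a small constant.

Put $S(\xi)=(\xi-y')/(\xi-y)$. By (21),

$$
S(X')MS(X)^{-1}=M\Big[1-\frac{y-y'}{\Omega(y)}v_yv_{y'}^T\Big].
$$

The left side is similar to $e^fM$, where $f$ is diagonal with

$$
f_n=\int_{I_n}\Big(\frac1{\xi-y'}-\frac1{\xi-y}\Big)d\xi .
$$

Consequently

$$
\frac{\det(1-ze^fM)}{\det(1-zM)}=1+\frac{y-y'}{\Omega(y)}\,v_{y'}^T(G-1)v_y. \tag{24}
$$

The integrand defining $f_n$ is bounded by $6R/(\xi^2+R^2)$. Thus $\|f\|_1\le6\pi$ and $\|f\|\le6\pi/(NR)\le\eta/2$.

A logarithm of the left side of (24) is $-\int_0^1\operatorname{tr}fW_s(1-W_s)^{-1}ds$, where $W_s=ze^{sf}M$. By Lemma A of the Appendix, its fourth absolute moment is at most $CK^{-2}$. Markov's inequality completes the proof. ∎

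Call the scale $R$ *good* if (23), with both signs, holds for $M^\zeta$ on a set of $\zeta$ of probability at least $1/2$. We use the scales $R=1,\frac12,\dots,2^{-J}$, where

$$
J=\big\lfloor\tfrac18\log_2(1/\epsilon)\big\rfloor,\qquad K=J^{2/3}.
$$

Let $\mathcal G$ be the event that $R=1$ is good and that at least half of these scales are good. This event does not depend on the potentials. By Lemma 5 and Markov's inequality,

$$
\operatorname{Prob}(\mathcal G^c)\le CJ^{-4/3}. \tag{25}
$$

### C. Decay across the scales

Introduce the weight

$$
\omega_R(\xi)=\frac{R|\xi|\sqrt{1+\xi^2}}{\xi^2+R^2}\le1 .
$$

It is continuous on $\mathbb R\cup\{\infty\}$, so it varies by $o(1)$ on each $I_n$, uniformly in $n$.

**Lemma 6.** *Let $R$ be one of the good scales, and suppose $\gamma\le1/\epsilon$. Then, for $\Pi'=\Pi$ and for $\Pi'=1$,*

$$
R^2\|v_{\pm iR}^TZ\Gamma\Pi'\|^2\le CK\Big(\frac1N\|\omega_R(X)\Gamma\Pi'\|_2^2+\epsilon^{3/2}\Big). \tag{26}
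$$

*Proof.* Consider

$$
h(\xi)=\frac{R\xi^2}{\prod_{j=1}^3(\xi-y_j)}=R\sum_{j=1}^3\frac{k_j}{\xi-y_j},\qquad(k_1,k_2,k_3)=(\tfrac12,-4,\tfrac92).
$$

By (21), $h(X')M=Mh(X)-M\mathcal R$, where $\mathcal R=R\sum_jk_jv_{y_j}v_{y_j}^T/\Omega(y_j)$. Multiply on the right by $Z\Gamma$ and use (11) twice. This gives

$$
M\mathcal RZ\Gamma=(MZ-1)\big[h(X)\Gamma-\Gamma h(X')\big]-\big[h(X')-h(X)\big]\Gamma-[h(X'),w]. \tag{27}
$$

The same identity holds with $M^\zeta$ and $\zeta w$. We apply $G=(1-zM^\zeta)^{-1}$ to it and bound the three terms on the right.

For the first term, $\|G(M^\zeta Z-1)\|\le C$, because $\|Z-1\|\le C/N\le C\eta$. Also $|h|\le\omega_R$ everywhere, and $|h|\le(\epsilon/R)^2$ on $[-\epsilon,\epsilon]$.

For the second term, $\|G\|\le2/\eta$ and $(1+\xi^2)|h'(\xi)|\le5\omega_R(\xi)/R$. Hence

$$
|h(X_n')-h(X_n)|\le\frac C{NR}\big(\omega_R(X_n)+o(1)\big).
$$

For the third term, $|h'|\le5\epsilon/R^2$ on $[-\epsilon,\epsilon]$. Comparing matrix elements and using (19), we get $\|[h(X'),w]\|_2\le C(\epsilon/R)^2$. Analyticity in $\zeta$ gives $\langle PGP\rangle_\zeta=P$, and hence $(1-z^2)\langle PG^*GP\rangle_\zeta=P$. Thus

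$$
\eta\big\langle\|G[h(X'),w]\|_2^2\big\rangle_\zeta\le C(\epsilon/R)^4 .
$$

On the left of (27), the unitary matrix $M^\zeta$ commutes with $G$. Apply (23) to each column of $\mathcal RZ\Gamma\Pi'$, and average over those $\zeta$ for which (23) holds. The result is

$$
R^2\|v_{y_1}^TZ\Gamma\Pi'\|^2\le CK\Big(\frac1N\|\omega_R(X)\Gamma\Pi'\|_2^2+\big[(\epsilon/R)^4+o(1)\big](1+\gamma^2)\Big).
$$

Since $R\ge\epsilon^{1/8}$ and $\gamma^2\le\epsilon^{-2}$, this proves (26). ∎

**Lemma 7.** *On $\mathcal G$, if $\gamma\le1/\epsilon$, then*

$$
\frac1N\|\omega_1(X)\Gamma\Pi\|_2^2+\|v_{\pm i}^TZ\Gamma\Pi\|^2\le\epsilon J^{-10},\qquad\|v_{\pm i}^TZ\Gamma\|^2\le CK\gamma^2. \tag{28}
$$

*Proof.* Put

$$
m(R)=\int\frac{\xi^2}{\xi^2+R^2}\,p(\xi)\,d\xi .
$$

This function is nonincreasing and bounded by $2\epsilon$. The definition of $p$ gives

$$
\frac1N\|\omega_R(X)\Gamma\Pi\|_2^2\le C\int\frac{R^2\xi^2p(\xi)}{(\xi^2+R^2)^2}d\xi+o(1)\le C\big[m(R/2)-m(R)\big]+o(1). \tag{29}
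$$

Now take

$$
F(\xi)=\frac{\xi^3}{\xi^2+R^2}=\xi-\frac{R^2}2\sum_\pm\frac1{\xi\mp iR},
$$

for which $F'(\xi)\ge\xi^2/(\xi^2+R^2)$. By (17) and (21),

$$
M^*F(X')M=F(X)+vv^T+\frac{R^2}2\sum_\pm\frac{v_{\pm iR}v_{\pm iR}^T}{\Omega(\pm iR)}.
$$

Insert $S=F(X')$ in (12), with equal potentials, and take the trace against $\Pi$. The term $vv^T$ drops out. The diagonal term $F(X)-F(X')$ contributes $-\int F'p\,d\xi$.

The left side of (12) is traceless and has norm at most $2\epsilon^3/R^2$. Since $\Pi$ has corank one, its trace against $\Pi$ obeys the same bound. Therefore

$$
m(R)\le CR^2\sum_\pm\|v_{\pm iR}^TZ\Gamma\Pi\|^2+2\epsilon^3/R^2 .
$$

At a good scale, (26) and (29) turn this into $m(R)\le CK[m(R/2)-m(R)+\epsilon^{3/2}]$. It follows that

$$
m(R)\le\Big(1+\frac1{CK}\Big)^{-1}m(R/2)+\epsilon^{3/2}.
$$

At the other scales we use $m(R)\le m(R/2)$. Iteration gives

$$
m(1)\le2\epsilon e^{-cJ^{1/3}}+(J+1)\epsilon^{3/2}.
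$$

For $R=1$ the integral in (29) is at most $m(1)$. For small $\epsilon$, both bounds in (28) now follow from (26) with $R=1$ and from $\gamma^2\ge c\epsilon$. ∎

### D. End of the proof

The mass of $p$ near the block still contributes at order $\epsilon$ to $w_1^*w_2-1$. We remove this contribution by a unitary conjugation of $w_2$.

Work on $\mathcal G$ and suppose $\gamma_1,\gamma_2\le1/\epsilon$. Let $\tilde u$ be the second potential minus the first. Put

$$
\kappa=-\frac{2\tilde u(\vartheta)}g,\qquad b(\xi)=\frac\xi{1+i\xi}=-i+\frac1{\xi-i},\qquad S=1+i\kappa b(X').
$$

By (12) and (21), the matrix $B=w_1^*Sw_2-S$ equals

$$
B=\frac1N\Gamma_1^*\chi\Gamma_2-\frac{i\kappa}{\Omega(i)}\,(v_{-i}^TZ_1\Gamma_1)^*(v_i^TZ_2\Gamma_2), \tag{30}
$$

where $\chi$ is the diagonal matrix

$$
\chi=N(Z_1^*Z_2-1)\big(1+i\kappa b(X)\big)-i\kappa N\big(b(X')-b(X)\big).
$$

Uniformly in $n$,

$$
\chi_n=-2\pi i\,\tilde u(2\pi n/N)\big(1+i\kappa b(X_n)\big)-i\pi g\kappa\frac{1-iX_n}{1+iX_n}+o(1).
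$$

Our choice of $\kappa$ cancels the two terms at the center of the block. Since $\tilde u$ is Lipschitz and $\omega_1(X_n)=|\sin[(x_n-\vartheta')/2]|$, we have $|\chi_n|\le C\omega_1(X_n)+o(1)$. Equations (19), (28) and (30) then give

$$
\|\Pi_1B\Pi_2\|_1\le C\epsilon J^{-5},\qquad\|\Pi_1B\|\,\|B\Pi_2\|\le CK\epsilon J^{-10}\gamma_1\gamma_2 .
$$

Take $\Xi=e^{i\kappa X'}$ on $\mathbb C^\Lambda$. The difference $\Xi-S$ is a power series in $X'$ with bounded coefficients, starting at second order. By (19) and $\|w_1^*w_2-1\|_1\le C\gamma_1\gamma_2$, the remainder in Lemma 3 satisfies

$$
\|\mathcal E\|_1=\big\|w_1^*[\Xi-S,w_2]+(w_1^*w_2-1)(\Xi-S)\big\|_1\le C\epsilon^2(1+\gamma_1\gamma_2).
$$

By (14) and (15), this case contributes at most $C\epsilon J^{-5}$ to the average in (16).

By (14), the shifts for which $\gamma_1$ or $\gamma_2$ exceeds $1/\epsilon$ have probability at most $C\epsilon^2$. By (20) and (25), the event $\mathcal G^c$ contributes at most $C\epsilon J\cdot J^{-4/3}$. Adding the three contributions proves Proposition 4. ∎

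## V. Independence of the positions

Lemma 2 and Proposition 4 express the joint law of the counts through their means $\overline{\mathcal N}$. These means are insensitive to the positions well inside the block.

**Lemma 8.** *Let $x$ and $\tilde x$ be admissible and satisfy (9). Suppose that they differ only at sites for which $2\pi n/N$ is within $\epsilon/2$ of $\vartheta$. If the same phases are used for both, the difference of their functions $\overline{\mathcal N}(u)$ tends to zero in mean square, uniformly in $u$.*

*Proof.* Write $W=TZ_u$ and $\tilde W=\tilde TZ_u$. Their spectra depend only on the matrix elements with both indices outside $\Lambda$. By (7), $\tilde W$ therefore has the spectrum of $e^fW$, where $f_m=0$ on $\Lambda$ and $e^{2f_m}=\tilde V_m^+\tilde V_m^-/(V_m^+V_m^-)$ elsewhere. Now

$$
V_m^+V_m^-=\prod_{j\ne m}\Big(1-\frac{\sin^2(a/2)}{\sin^2[(x_m-x_j)/2]}\Big).
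$$

For $m\notin\Lambda$, every factor that changes has $x_j$ at distance at least $\epsilon/3$ from $x_m$. Hence $\|f\|\le C_\epsilon Na^2\delta_N=o(1/N)$. We may assume $f\ne0$.

The traces $\operatorname{tr}W^l$ are mutually orthogonal, since they are homogeneous polynomials of different degrees in the $e^{i\Phi_n}$. Lemma A, applied to $e^{-1/l}W$ with the identity as weight, gives $\sum_{j\le l}\langle|\operatorname{tr}W^j|^2\rangle\le CNl$. Summing over dyadic ranges of $l$, we find

$$
\big\langle|H(W)-H(e^{-\eta}W)|^2\big\rangle\le\sum_{l\ge1}\frac{(1-e^{-\eta l})^2}{l^2}\langle|\operatorname{tr}W^l|^2\rangle\le CN\eta .
$$

The same bound holds for $\tilde W$.

Take $\eta=2\|f\|$ and interpolate through the matrices $e^{-\eta+sf}W$, $0\le s\le1$. Lemma A gives

$$
\big\langle|H(e^{-\eta}\tilde W)-H(e^{-\eta}W)|^2\big\rangle\le CN\|f\|^2/\eta .
$$

All three errors are $O(N\|f\|)=o(1)$. ∎

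*Proof of the Theorem.* Let $\mathcal L(x)$ be the joint law of the shifts $t_j$ and the differences $\mathcal N(u_j+t_j)-\mathcal N(u_0+t_0)$. The comparison law in Lemma 2 is Lipschitz in the $b_j$ for the total variation distance. For $x,\tilde x$ as in Lemma 8, Proposition 4 and Lemmas 2 and 8 therefore give

$$
\limsup_{N\to\infty}\ d_{\rm TV}\big(\mathcal L(x),\mathcal L(\tilde x)\big)\le C\epsilon|\ln\epsilon|^{-1/3}. \tag{31}
$$

Let $x$ satisfy (9). Using a partition of unity, choose Lipschitz functions $-1=\psi_0\le\psi_1\le\dots\le\psi_m=1$ on the circle, with $m\le C/\epsilon$, such that consecutive ones differ only on an arc of length $\epsilon$. Put

$$
x_n^{(j)}=\max\{x_n,\ 2\pi n/N+\delta_N\psi_j(2\pi n/N)\}.
$$

For large $N$ both sequences inside the maximum are admissible, and hence so is $x^{(j)}$. All these sequences satisfy (9). The first is $x$ and the last is equally spaced.

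Add (31) over the $m$ steps and let $\epsilon\to0$. This shows that the total variation distance between $\mathcal L(x)$ and the corresponding law for (1) tends to zero.

By (A), the joint laws of the unfolded spectra of $M_{u_0},\dots,M_{u_k}$ are tight. Their limits are translation invariant, so they have no fixed atoms. They are determined by the counts in intervals, for almost every choice of endpoints. Since functions may be repeated in the list $u_0,\dots,u_k$, these spectra have the same joint subsequential limits for $x$ and for (1).

We next recover the profiles. Let $s_\alpha(\tau)$ be the levels of $M_{\tau u}$, followed continuously in $\tau$. They stay at least $g$ apart, so perturbation theory gives

$$
s_\alpha'(0)=-\int u\,d\mu_\alpha,\qquad|s_\alpha''(\tau)|\le\frac{2\max|u|^2}g .
$$

Thus $\int u\,d\mu_\alpha=[s_\alpha(0)-s_\alpha(\tau)]/\tau+O(\tau)$, uniformly in $N$. For small $\tau$, the point $s_\alpha(\tau)$ is the level of $M_{\tau u}$ nearest to $s_\alpha(0)$, and it depends continuously on the two spectra. Take finitely many trigonometric polynomials $u$, let $N\to\infty$, and then let $\tau\to0$. It follows that $\{(s_\alpha,\mu_\alpha)\}$ has the same subsequential limits for $x$ and for (1).

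This holds for every deterministic sequence satisfying (9). It therefore also holds for random positions, independent of the phases, that satisfy (9) in probability. Uniformly distributed admissible positions with $x_0=0$ have this property, by the law of large numbers.

An independent uniform rotation of these positions gives the ensemble of Proposition 1. It leaves $U(x)$ unchanged and rotates all profiles together. Every subsequential limit for (1) is already invariant under such rotations, because (1) is invariant in law under cyclic shifts of the sites. Proposition 1 thus identifies every subsequential limit as $\{(\sigma_\alpha,\nu_\alpha)\}$. ∎

## VI. Level statistics and eigenfunction moments

*Proof of Corollary 1.* Let $F$ be continuous with compact support. The average $N^{-1}\sum_\alpha F(s_{\alpha+1}-s_\alpha)$ is the mean, over all windows of length $L$ on the unfolded circle, of $L^{-1}$ times the sum over the levels in the window.

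All windows have the same law. By the Theorem, the upper limit of the mean absolute deviation of this average from $\int F(s)P(s)\,ds$ is at most that of one window of the renewal process. The latter tends to zero as $L\to\infty$, by the law of large numbers.

The number of levels in $[0,L]$ is at most $1+L/g$, so its variance converges as well. For a renewal process whose spacings have mean 1 and variance $(1-g)^2$, this variance is $(1-g)^2L+o(L)$. ∎

*Proof of Corollary 2.* The kernel in (5) is continuous and strictly positive. Hence $\int\rho_\alpha^q\,dx$ is a bounded continuous function of $\mu_\alpha$. By invariance under a global phase, the average $\langle N^{-1}\sum_\alpha\cdots\rangle$ equals $\langle\sum_{0\le s_\alpha<1}\cdots\rangle$. The Theorem shows that the limit exists and can be computed from the measures $\nu_\alpha$.

Put $z=re^{-ix}$. The Schur complement formula gives

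$$
[(1-z\mathcal A)^{-1}]_{\alpha\alpha}=\frac1{1-e^{i\phi_\alpha}f},
$$

where $f$ does not depend on $\phi_\alpha$. The smoothed intensity of $\nu_\alpha$ at $x$ is therefore

$$
\rho(\phi_\alpha)=\frac{1-|f|^2}{|1-e^{i\phi_\alpha}f|^2},
$$

and its positivity shows that $|f|<1$.

The map $e^{i\phi'}=(\bar f-e^{i\phi})/(1-fe^{i\phi})$ is an involution of the circle with $d\phi'/d\phi=\rho(\phi)$. Hence $\rho(\phi')=1/\rho(\phi)$, and

$$
\int\rho(\phi)^q\,d\phi=\int\rho(\phi')^{1-q}\,d\phi' .
$$

Averaging over the remaining variables gives $\mathcal I_q(r)=\mathcal I_{1-q}(r)$. ∎

A uniformly distributed reflection phase is the known source of this symmetry for the local density of states [10]. It applies here to single eigenfunctions because the Theorem identifies their profiles with local spectral measures.

## VII. Conclusion

For $0<g<1$, the RS ensemble (1) has an explicit scaling limit. Its levels form the renewal process (3), and the macroscopic profiles of its eigenfunctions are the spectral measures of the operator (4). The limit is the same for all admissible positions satisfying (9). In this range of couplings, this justifies the use of equally spaced positions in [5, 6] and proves the symmetry assumed in [9] for the smoothed moments.

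The restriction $g<1$ is essential to the proof. For $g>1$ the arcs $[x_n,x_n+a]$ of the equally spaced configuration cover the circle, and $X'-X$ cannot be made positive. The corresponding limits for $g>1$, and for the Calogero–Moser ensembles of [9], are not established here.

## Appendix: Fluctuations of weighted traces

The following argument uses a bounded size-bias coupling, as in [17].

**Lemma A.** *Let $W=e^{i\Phi}B$, where $B$ is deterministic with $\|B\|\le e^{-\eta}$ and $0<\eta\le1$. Let $f$ be a deterministic complex diagonal matrix. Put $Y=\operatorname{tr}fW(1-W)^{-1}$ and $b=\|f\|/\eta$. Then, with an absolute constant $C$,*

$$
\langle|Y|^2\rangle\le Cb\|f\|_1,\qquad\langle|Y|^4\rangle\le Cb^2\|f\|_1(\|f\|_1+b).
$$

*Proof.* By linearity we may assume $f\ge0$. The matrix $F=(1+W)(1-W)^{-1}$ has nonnegative Hermitian part. Its element $F_{nn}$ is analytic in $e^{i\Phi_n}$ and equals 1 when that variable is replaced by zero. Given the other phases, $\operatorname{Re}F_{nn}$ is therefore a probability density with respect to $d\Phi_n/2\pi$.

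Put $S=2\operatorname{Re}Y=\sum_nf_n(\operatorname{Re}F_{nn}-1)$. Let $S_n$ be the value of $S$ after $\Phi_n$ is resampled from this density. Resampling changes $F$ by a matrix of rank at most one and norm at most $C/\eta$, so $|S_n-S|\le Cb$. For every polynomial $\varphi$,

$$
\langle S\varphi(S)\rangle=\sum_nf_n\langle\varphi(S_n)-\varphi(S)\rangle .
$$

The choices $\varphi(S)=S$ and $\varphi(S)=S^3$ give

$$
\langle S^2\rangle\le Cb\|f\|_1,\qquad\langle S^4\rangle\le Cb\|f\|_1\big(\langle S^2\rangle+b^2\big).
$$

Finally, $Y$ is a power series in the $e^{i\Phi_n}$ without constant term, so $\langle Y^2\rangle=\langle Y^4\rangle=0$. Taking real parts and using the Cauchy–Schwarz inequality, we get $\langle(\operatorname{Im}Y)^2\rangle=\langle(\operatorname{Re}Y)^2\rangle$ and $\langle(\operatorname{Im}Y)^4\rangle\le36\langle(\operatorname{Re}Y)^4\rangle$. ∎

## References

1. B. I. Shklovskii, B. Shapiro, B. R. Sears, P. Lambrianides, and H. B. Shore, Phys. Rev. B **47**, 11487 (1993).
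2. F. Evers and A. D. Mirlin, Rev. Mod. Phys. **80**, 1355 (2008).
3. L. S. Levitov, Phys. Rev. Lett. **64**, 547 (1990).
4. A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada, and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).
5. E. Bogomolny, O. Giraud, and C. Schmit, Phys. Rev. Lett. **103**, 054103 (2009), arXiv:0904.4898.
6. E. Bogomolny, O. Giraud, and C. Schmit, Nonlinearity **24**, 3179 (2011), arXiv:1104.3777.
7. O. Giraud, J. Marklof, and S. O'Keefe, J. Phys. A **37**, L303 (2004).
8. E. Bogomolny and C. Schmit, Phys. Rev. Lett. **93**, 254102 (2004).
9. E. Bogomolny and O. Giraud, *Perturbation approach to multifractal dimensions for certain critical random matrix ensembles*, arXiv:1106.5898 (2011).
10. A. D. Mirlin, Y. V. Fyodorov, A. Mildenberger, and F. Evers, Phys. Rev. Lett. **97**, 046803 (2006).
11. E. Kritchevski, B. Valkó, and B. Virág, Commun. Math. Phys. **314**, 775 (2012); B. Rifkind and B. Virág, Geom. Funct. Anal. **28**, 1394 (2018).
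12. J. W. Lindeberg, Math. Z. **15**, 211 (1922).
13. B. Simon, Proc. Amer. Math. Soc. **126**, 1409 (1998).
14. E. Mourre, Commun. Math. Phys. **78**, 391 (1981).
15. S. N. M. Ruijsenaars, Publ. RIMS Kyoto Univ. **31**, 247 (1995).
16. L. Fehér and C. Klimčík, Nucl. Phys. B **860**, 464 (2012), arXiv:1101.1759.
17. S. Ghosh and L. Goldstein, Probab. Theory Relat. Fields **149**, 271 (2011).
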